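\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{condition}{Condition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A short proof of the characterization of the Graver basis for a simple undirected graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Ogawa, Hara and Takemura which describes the Graver basis for a finite simple graph by the repeated vertices of even closed walks. The proof encodes a pair of divisors as a zero-one sequence along the walk and examines where this sequence changes its value.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

Exact tests for the beta model of random graphs \cite{CDS} require samples from the set of graphs with prescribed vertex degrees. Following Diaconis and Sturmfels \cite{DS}, one can draw such samples by a Markov chain whose moves are binomials in the toric ideal of the underlying graph. The primitive binomials, which form the Graver basis, suit this purpose because they keep the chain connected even when edge multiplicities are bounded.

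Ohsugi and Hibi \cite{OH} found a necessary condition for a binomial to be primitive. Reyes, Tatakis and Thoma \cite{RTT} obtained a necessary and sufficient condition in terms of the blocks of the subgraph traced by an even closed walk. Ogawa, Hara and Takemura \cite{OHT} gave a criterion that uses only the vertex sequence of the walk: no vertex occurs three times, and each repeated vertex cuts the walk into two odd closed walks with no other vertex in common. For signed graphs, corresponding classifications were obtained by Chen and Wang \cite{CW} with a reduction algorithm, by Chen, Wang and Zaslavsky \cite{CWZ} with double covering graphs, and by Huh, Kim and Park \cite{HKP} in terms of clique sums of cycles.

The proof in \cite{OHT} passes through a second characterization. It introduces contraction and separation of weighted graphs, shows that these operations and their inverses preserve primitiveness, and uses the result of \cite{OH}. The shortest earlier argument that we know for a complete characterization is that of \cite{RTT}. It determines the blocks, the repeated edges and the cut vertices of a primitive walk. For the converse it applies this structure theorem to a primitive subwalk and compares the two block decompositions.

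In this paper we prove the criterion of \cite{OHT} without examining the subgraph traced by the walk, and without modifying the walk. A selection of steps of the walk is a cyclic zero-one sequence, and the associated binomial lies in the toric ideal exactly when the jumps of this sequence satisfy one linear equation per vertex. Necessity follows by writing down two sequences. For sufficiency, the criterion forces a nonconstant solution to jump twice in succession in the same direction, which a zero-one sequence cannot do. Neither direction uses the other, and no result from the literature is assumed.

Section \ref{sec:graver} contains the definitions, the theorem and its proof. Section \ref{sec:example} illustrates the proof on two small walks, and Section \ref{sec:remarks} relates its steps to earlier work.

\section{Graver basis and even closed walks}
\label{sec:graver}

\subsection{Preliminaries}

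Throughout, $G$ is a finite simple undirected graph, not necessarily connected, and $K$ is a field. Take a variable $s_e$ for each edge $e$ and a variable $t_i$ for each vertex $i$. The {\it toric ideal} $I_G$ is the kernel of the $K$-algebra homomorphism
\[
 \pi:K[s_e : e\in E(G)]\longrightarrow K[t_i : i\in V(G)],
 \qquad s_{\{i,j\}}\longmapsto t_it_j .
\]
By a {\it binomial} we mean a difference of two distinct monomials. A binomial $f=u-v\in I_G$ is {\it primitive} if it is the only binomial $u'-v'\in I_G$ with $u'\mid u$ and $v'\mid v$. The primitive binomials make up the {\it Graver basis}.

Call a pair of monomials $(u',v')$ a {\it part} of $f=u-v\in I_G$ if
\[
 u'\mid u,\qquad v'\mid v,\qquad \pi(u')=\pi(v').
\]
Then {\it the binomial $f$ is primitive if and only if its only parts are $(1,1)$ and $(u,v)$}. The ``if'' is immediate. Conversely, if $(u',v')$ is a part different from these two, then so is $(u/u',v/v')$. Since $u\ne v$, at least one of these two parts has distinct entries, and their difference shows that $f$ is not primitive.

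An {\it even closed walk} is a sequence of vertices $w=(i_1,\dots,i_{2p},i_1)$, $p\ge1$, in which each $e_l=\{i_l,i_{l+1}\}$ is an edge of $G$. Subscripts are read modulo $2p$, and we call $l=1,\dots,2p$ the {\it positions} of $w$. Vertices and edges may be repeated. Put
\[
 f_w^+=\prod_{l\ \mathrm{odd}}s_{e_l},\qquad
 f_w^-=\prod_{l\ \mathrm{even}}s_{e_l},\qquad
 f_w=f_w^+-f_w^- .
\]
Both monomials are mapped by $\pi$ to $t_{i_1}\cdots t_{i_{2p}}$, so $f_w\in I_G$.

\subsection{Characterization by repeated vertices}

The criterion of \cite{OHT} is the following condition on an even closed walk $w$.

\begin{condition}\label{cond}
(i) No vertex occurs more than twice among $i_1,\dots,i_{2p}$.
(ii) Whenever $i_a=i_b=j$ with $1\le a<b\le 2p$, the two closed walks $(i_a,\dots,i_b)$ and $(i_b,\dots,i_{2p},i_1,\dots,i_a)$ have odd length, and $j$ is their only common vertex.
\end{condition}

A {\it chord} of $w$ is a pair $(a,b)$ of positions with $a<b$ and $i_a=i_b$. It is {\it odd} or {\it even} according to the parity of $b-a$. Two chords {\it cross} if they can be named $(a,b)$ and $(a',b')$ so that $a<a'<b<b'$.

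\begin{remark}\label{rem:chords}
Condition \ref{cond} says exactly that {\it every chord is odd and no two chords cross} (cf.\ Remark 1 of \cite{OHT}). Indeed, the walks in (ii) have lengths $b-a$ and $2p-(b-a)$, so they are odd just when $(a,b)$ is odd. If all chords are odd then (i) holds, because among three positions two have the same parity. Given (i), a common vertex of the two walks other than $j$ is the same thing as a chord crossing $(a,b)$.
\end{remark}

\begin{theorem}[{\cite[Theorem 1 and Remark 2]{OHT}}]\label{thm:main}
Let $G$ be a finite simple graph. The primitive binomials of $I_G$ are precisely the binomials of the form $f_w$, where $w$ is an even closed walk satisfying Condition \ref{cond}. Moreover, every even closed walk $w$ for which $f_w$ is a primitive binomial satisfies Condition \ref{cond}.
\end{theorem}

We use two lemmas. The first is classical, and we include the usual argument for completeness.

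\begin{lemma}\label{lem:walk}
Every primitive binomial $u-v\in I_G$ equals $f_w$ for some even closed walk $w$.
\end{lemma}

\begin{proof}
Take a red copy of $e$ for each factor $s_e$ of $u$ and a blue copy for each factor $s_e$ of $v$, with multiplicity. Since $\pi(u)=\pi(v)$, each vertex meets equally many red and blue copies; pair them off at that vertex, red with blue. Each copy now has one partner at each of its ends, so the copies are linked into closed walks of alternating colors. Let $w$ be one of these walks, started along a red edge. Then $(f_w^+,f_w^-)$ is a part of $u-v$ other than $(1,1)$, so it equals $(u,v)$.
\end{proof}

Fix an even closed walk $w$ of length $2p$. For $c=(c_1,\dots,c_{2p})\in\{0,1\}^{2p}$, let
\[
 \delta_l=c_l-c_{l-1}\qquad (c_0=c_{2p})
\]
be the {\it jump} of $c$ at position $l$. We call $c$ {\it balanced} if
\begin{equation}\label{eq:balance}
 \sum_{l\,:\,i_l=j}(-1)^l\delta_l=0\qquad\text{for every vertex } j .
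\end{equation}

\begin{lemma}\label{lem:test}
If $f_w\neq0$, then $f_w$ is primitive if and only if every balanced $c\in\{0,1\}^{2p}$ is constant.
\end{lemma}

\begin{proof}
The pairs of monomials dividing $f_w^+$ and $f_w^-$, respectively, are exactly the pairs
\[
 u_c=\prod_{l\ \mathrm{odd}}s_{e_l}^{c_l},\qquad
 v_c=\prod_{l\ \mathrm{even}}s_{e_l}^{c_l},\qquad c\in\{0,1\}^{2p}.
\]
Since
\[
 \frac{\pi(v_c)}{\pi(u_c)}
 =\prod_{l=1}^{2p}(t_{i_l}t_{i_{l+1}})^{(-1)^lc_l}
 =\prod_{l=1}^{2p}t_{i_l}^{(-1)^l\delta_l},
\]
the pair $(u_c,v_c)$ is a part of $f_w$ if and only if $c$ is balanced. By comparing degrees, it equals $(1,1)$ or $(f_w^+,f_w^-)$ if and only if $c$ is constant.
\end{proof}

When all chords of $w$ are odd, each vertex of $w$ occurs either once, or twice at positions of opposite parity. In that case \eqref{eq:balance} reads
\begin{equation}\label{eq:chords}
 \begin{cases}
  \delta_a=\delta_b & \text{for every chord }(a,b),\\
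  \delta_l=0 & \text{if $l$ is not an end of a chord.}
 \end{cases}
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By the two lemmas and Remark \ref{rem:chords}, it is enough to show the following for an even closed walk $w$: every balanced $c$ is constant if and only if all chords are odd and no two cross.

{\it Necessity.} Suppose that $(a,b)$ is an even chord. Let $c_l=1$ for $a\le l<b$ and $c_l=0$ otherwise. The only nonzero jumps are $\delta_a=1$ and $\delta_b=-1$, so $c$ is nonconstant and satisfies \eqref{eq:balance}.

Suppose next that all chords are odd and that two of them cross, with $a<a'<b<b'$. Let $c_l=1$ for $a\le l<a'$ and for $b\le l<b'$, and $c_l=0$ otherwise. The only nonzero jumps are $\delta_a=\delta_b=1$ and $\delta_{a'}=\delta_{b'}=-1$, so $c$ is nonconstant and satisfies \eqref{eq:chords}.

{\it Sufficiency.} Assume that all chords are odd and no two cross, and suppose that $c$ is balanced and nonconstant. By \eqref{eq:chords} there is a chord $(a,b)$ with $\delta_a=\delta_b\ne0$. Choose one with $b-a$ minimal.

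Then $\delta_l=0$ for $a<l<b$. Otherwise, by \eqref{eq:chords}, $l$ would be an end of another chord with nonzero jumps. That chord shares no end with $(a,b)$, as no vertex occurs three times, and it does not cross $(a,b)$. It would therefore lie strictly between $a$ and $b$, against minimality. Hence
\[
 c_b-c_{a-1}=\delta_a+\delta_{a+1}+\dots+\delta_b=2\delta_a=\pm2,
\]
which is impossible for $c_b,c_{a-1}\in\{0,1\}$.
\end{proof}

\begin{remark}
A walk $(i,j,i)$ satisfies Condition \ref{cond} but gives $f_w=0$, which is not a binomial. All longer even closed walks satisfying Condition \ref{cond} have $f_w\ne0$, and so give elements of the Graver basis. To see this, note that the sufficiency argument did not use $f_w\ne0$. If $e_k=e_l$ with $k$ odd and $l$ even, the indicator $c$ of $\{k,l\}$ has $u_c=v_c$. It is then balanced, hence constant, and so $2p=2$.
\end{remark}

\section{An example}
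\label{sec:example}

Let $G$ be the complete graph on $\{1,\dots,7\}$ and write $s_{ij}$ for $s_{\{i,j\}}$. The walk
\[
 w=(1,2,3,1,4,5,2,6,1),\qquad
 f_w=s_{12}s_{13}s_{45}s_{26}-s_{23}s_{14}s_{25}s_{16},
\]
has the odd chords $(1,4)$ and $(2,7)$, which cross. The proof produces $c=(1,0,0,1,1,1,0,0)$, and the binomial $u_c-v_c=s_{12}s_{45}-s_{14}s_{25}\in I_G$ shows that $f_w$ is not primitive.

Now replace the second visit to vertex $2$ by a visit to vertex $7$. Only the chord $(1,4)$ remains. A nonconstant balanced sequence would have exactly two nonzero jumps, both in the same direction. There is no such sequence, so the new walk gives a primitive binomial.

\section{Concluding remarks}
\label{sec:remarks}

We have reduced the theorem of Ogawa, Hara and Takemura to the fact that the nonzero jumps of a zero-one sequence alternate in sign. Since the argument works with positions in the walk, edges that are traversed twice need no separate treatment.

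Several ingredients are known. The picture of noncrossing chords is in \cite{OHT}, where it illustrates the statement. Lemma \ref{lem:walk} is the standard decomposition of a balanced red--blue multigraph into alternating closed walks; see for instance Theorem 2.2 of Bhattacharya, Peled and Srinivasan \cite{BPS}. Balanced collections of colored edges are also used to describe toric ideals by Petrovi\'c and Stasi \cite{PS}. The two sequences in our proof of necessity are the indicators of subwalks which already appear in the proof of Theorem 3.1 of \cite{RTT} (arXiv numbering) and in Section 2 of \cite{CW}. The splitting at an even chord is also used by Erd\H{o}s, Kir\'aly and Mikl\'os \cite{EKM}.

What we have not found in earlier work is the use of the jump equations \eqref{eq:chords} and the resulting proof of sufficiency by a shortest chord. This step takes the place of the graph operations of \cite{OHT} and of the block analysis of \cite{RTT}.

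\end{document}
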